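# OPTIMAL MIXING OF MARKOV DECISION RULES: APERIODICITY AND UNDECIDABILITY CAN SURVIVE ALL SMALL PERTURBATIONS THAT KEEP THE TRANSITION GRAPH

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finite average-reward Markov decision processes (MDP) that are controlled by a sequence of two given decision rules, chosen without observing the state. In the classical solvable cases a periodic sequence is optimal except for finely tuned parameters. We show that this is not a general law. We construct a transition graph on which a coded regular sequence of golden-ratio density is optimal and no periodic or finite-memory policy is optimal. This holds for all positive transition probabilities on the graph and all state–action rewards, provided that one failure state is costly enough and the two actions of one other state have different rewards. All these models are uniformly ergodic. The example comes from a general theorem that builds an arbitrary polynomial matrix criterion into a transition graph. The theorem also shows that the existence of a periodic optimal policy is undecidable, even among models for which the answer is constant on an explicit open set of parameters. Throughout, zero transition probabilities stay zero, and the two rules share their action in many states.

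## 1. INTRODUCTION

Suppose that a finite Markov decision process (MDP) may only be controlled by two given decision rules, $\mathcal D=\{d^1,d^2\}$, and that the rule for each epoch is fixed in advance. Van der Laan [20] calls such a policy a $\mathcal D$ mixing policy. He asks for a class of policies that is easy to search and contains one with maximal long-run average reward. His algorithms search among periodic policies, and the following example shows why this is attractive.

*Example 1:* A machine is either good or bad. Rule $d^1$ lets it work, which earns $1$ if it is good and makes a good machine bad with probability $0.2$. Rule $d^2$ earns nothing and makes a bad machine good with probability $0.3$. Conjecture 34 of [20] states that the period cycle $(d^1,d^1,d^2,d^1,d^2,d^1,d^2,d^1,d^2)$ is optimal. In Example 4 we confirm this by the convexity argument of Hajek [7], and we see that the same cycle stays optimal when the two probabilities are changed slightly.

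Regular sequences are optimal in many open-loop problems [1,7], and a regular sequence of irrational density is not periodic. However, in the families analyzed in [2,4,16], irrational densities are optimal only on a parameter set of measure zero. More generally, maximizing a Lipschitz function over a shift of finite type leads to a periodic orbit on an open dense set of functions [6] and on a prevalent set [8], as Hunt and Ott [12] had predicted. A similar statement is conjectured for products of matrices (see [3]). It is therefore natural to expect that a small perturbation of the rewards and transition probabilities of an ergodic MDP makes some periodic mixing policy optimal.

In this article we show that this fails if the perturbation keeps the action sets and the transition graph. We prove three results.

- Every criterion given by products of integer polynomial matrices can be built into a transition graph with two decision rules (Theorem 13). The optimal policies then optimize this criterion, at a small value of its variable. This holds for *all* positive transition probabilities on the graph and *all* rewards that meet two conditions: one failure state is costly enough, and the two actions of one other state have different rewards.
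- For one such graph, under the same two conditions, a coded regular sequence of density $(3-\sqrt5)/2$ is optimal and no finite-memory policy is optimal (Theorem 14).
- It is undecidable whether a given periodic policy is optimal, and whether any periodic policy is optimal. This holds among models for which the answers are constant on an explicit open set of parameters (Theorem 15).

All models satisfy the ergodicity condition of [20, Thm. 18]. They are large and made for the purpose. Only two of their states have random transitions, and many states have a single action, which the two rules then share.

Stable aperiodic optima were recently found for shift spaces that are not of finite type [9,10] and for spaces of functions with weaker than Hölder regularity [13]. Neither mechanism is available in a finite ergodic MDP, where all sequences are admissible and the past is forgotten geometrically fast. Our mechanism is closer to that of Bochi and Laskawiec [3], who use a trace identity to make two *periodic* products tie on an open set.

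Optimization of unobservable MDP is undecidable [14]. Chatterjee, Lurie, Saona, and Ziliotto [5] proved that in the ergodic case the value can be approximated, whereas comparing it exactly with a threshold remains undecidable. An exact comparison can be upset by an arbitrarily small change of the rewards. The questions in Theorem 15 cannot. To our knowledge, neither stable aperiodicity nor stable undecidability was known for the mixing of decision rules in an ergodic finite MDP.

We proceed as follows. Section 2 expresses performance through invariant measures. Section 3 introduces polynomial criteria and gives one whose maximizer has irrational density for every value of its variable. Section 4 associates a transition graph with a criterion. Section 5 shows that, for the policies that avoid failure, the state–action frequencies lie on a line segment. Hence changing the rewards can only rescale and translate the criterion. The main results follow in Section 6. We use the following standard notion.

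**Definition 2:** *A sequence of zeros and ones is regular of density $\theta$ if the number of ones among any $n$ consecutive symbols differs from $n\theta$ by less than $1$.*

## 2. MIXING POLICIES AND THEIR LIMIT MEASURES

A *skeleton* consists of:

- a finite state space $S$;
- for each state, an action set that is either $\{0,1\}$ or a singleton;
- for each state–action pair, a nonempty set of successors.

A *kernel* $p$ assigns transition probabilities that are positive exactly on the successors. We denote the smallest positive one by $\varepsilon=\varepsilon(p)$. The rewards $r(s,a)$ are arbitrary real numbers.

Wherever there is a choice, rule $d^1$ takes action $1$ and rule $d^2$ takes action $0$. As in [20], the symbols $1$ and $0$ stand for $d^1$ and $d^2$. We write $P(b)$ and $r(b)$ for the transition matrix and reward vector of symbol $b$.

A *policy* is a sequence $u=(u_1,u_2,\ldots)$ of symbols. It may be random, but it does not observe the MDP. Its *performance* is the lower limit of the expected average reward. A policy has *finite memory* if $u_t$ is a function of the state at epoch $t$ of some finite Markov chain. Eventually periodic policies and Bernoulli policies have finite memory.

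### 2.1. Performance as a Function of an Invariant Measure

Let $\rho_0$ be Dobrushin's coefficient. In this section we assume, for some $N$ and $\eta>0$, that
$$\rho_0\big(P(b_1)\cdots P(b_N)\big)\le 1-\eta\qquad\text{for all } b_1,\ldots,b_N. \tag{1}$$
This is the hypothesis of [20, Thm. 18].

For $\omega\in\{0,1\}^{\mathbb Z}$, the distribution $x(\omega)=\lim_n x_0P(\omega_{-n})\cdots P(\omega_{-1})$ then exists and does not depend on $x_0$. Put $\psi(\omega)=x(\omega)\cdot r(\omega_0)$. If $\omega$ and $\omega'$ agree at the epochs $-j,\ldots,0$, then
$$|\psi(\omega)-\psi(\omega')|\le 2\max|r|\,(1-\eta)^{\lfloor j/N\rfloor}. \tag{2}$$

Let $\sigma$ be the shift. We write $\mathcal M(X)$ for the set of shift-invariant probability measures on a set $X$ of two-sided sequences, and $\mu[w]$ for the probability that the word $w$ begins at epoch $0$. For $\mu\in\mathcal M(\{0,1\}^{\mathbb Z})$, let $y_{s,a}(\mu)$ be the probability of the pair $(s,a)$ at epoch $0$ when $\omega$ has law $\mu$ and the state has law $x(\omega)$. Put
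$$g(\mu)=\int\psi\,d\mu=\sum_{s,a}r(s,a)\,y_{s,a}(\mu).$$
Extend a policy $u$ to the left by zeros. Its *limit measures* are the weak limit points of the averages of the laws of $\sigma u,\ldots,\sigma^nu$.

**Lemma 3:** *A policy is optimal if and only if all its limit measures maximize $g$. If no maximizer of $g$ has a periodic sequence in its support, then no finite-memory policy is optimal.*

**Proof:** By (1), the expected reward at epoch $t$ differs from $\mathbb E\psi(\sigma^tu)$ by a term that tends to zero. Hence the performance is the minimum of $g$ over the limit measures. The continuous affine function $g$ has an ergodic maximizer, and by the ergodic theorem this is the only limit measure of some policy. This proves the first statement.

The limit measure of a finite-memory policy is the law of the output of a stationary finite Markov chain. A cycle in a recurrent class of positive probability gives a periodic sequence in its support. ■

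*Example 4:* Consider Example 1, and let $\mu$ be ergodic with $\mu[1]=1/(1+z)>0$. At a working epoch, let $Z_i$ be the number of repair epochs since the $i$th previous working epoch. The machine is then bad with probability $0.2\sum_{i\ge1}0.8^{i-1}0.7^{Z_i}$, and $Z_i$ has mean $iz$.

Let $\chi$ be the piecewise linear interpolation of $0.7^k$ between the integers. Jensen's inequality gives
$$g(\mu)\le\frac{1-\Phi(z)}{1+z},\qquad \Phi(z)=0.2\sum_{i\ge1}0.8^{i-1}\chi(iz).$$
For the cycle $110101010$ we have $z=4/5$, and equality holds because each $Z_i$ takes at most two adjacent values. Its performance is $g^*=0.34347\ldots$.

The function $\Phi$ is convex. Its right and left derivatives at $4/5$ are
$$-0.06\sum_i i\,0.8^{i-1}0.7^{\lfloor 4i/5\rfloor}=-0.3368\ldots,\qquad -0.06\sum_i i\,0.8^{i-1}0.7^{\lceil 4i/5\rceil-1}=-0.3517\ldots.$$
Since $-g^*$ lies strictly between them, $\Phi(z)\ge\Phi(4/5)-g^*(z-4/5)$ for all $z$. Equivalently, $1-\Phi(z)\le g^*(1+z)$. Thus the cycle is optimal, and the strict inequalities persist for probabilities near $0.2$ and $0.3$.

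### 2.2. Forbidden Words and Codes

A *shift of finite type* is a nonempty set of two-sided sequences defined by a finite list of forbidden words. The next lemma bounds what can be gained by using forbidden words.

**Lemma 5:** *Let $Y\subseteq\{0,1\}^{\mathbb Z}$ be a shift of finite type with a list $\mathcal F$ of forbidden words of length at most $R$. Put $v(\mu)=\sum_{w\in\mathcal F}\mu[w]$ and $g_Y=\max_{\mathcal M(Y)}g$. Then every invariant $\mu$ satisfies*
$$g(\mu)\le g_Y+2^{R+3}N\eta^{-1}\max|r|\;v(\mu).$$

**Proof:** Put $V=2N\eta^{-1}\max|r|$ and fix $\omega$. Call an epoch bad if a word of $\mathcal F$ begins there, and let $w_t=\omega_t\cdots\omega_{t+R-1}$.

Suppose that $i<j$, that $w_i=w_j$, and that none of the epochs $i,\ldots,j-1$ is bad. Consider the sequence of period $j-i$ that agrees with $\omega$ at these epochs. It agrees with $\omega$ up to epoch $j+R-1$, so it belongs to $Y$. By (2),
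$$\sum_{t=i}^{j-1}\big(\psi(\sigma^t\omega)-g_Y\big)\le V.$$
A single term $\psi(\sigma^t\omega)-g_Y$ is also at most $V$.

An interval without bad epochs splits into at most $2^R$ such loops and $2^R$ single epochs. Indeed, starting from its first epoch $i$, take its last epoch $j$ with $w_j=w_i$, remove $i,\ldots,j$, and repeat.

Hence, if $k$ of the epochs $1,\ldots,n$ are bad, the sum over these $n$ epochs is at most $(k+1)2^{R+2}V$. Integrate, divide by $n$, and let $n\to\infty$. ■

A *code* is an injective map $B$ from a finite alphabet $\Sigma$ to binary words of a common length $\ell$, called *blocks*. We require that all blocks begin with a common *marker*, which in a concatenation of blocks occurs only at the beginning of a block. For a shift of finite type $X\subseteq\Sigma^{\mathbb Z}$, let $B(X)$ consist of all shifts of the coded sequences.

A two-sided sequence is a concatenation of blocks if and only if each of its subwords of length $2\ell$ occurs in such a concatenation. Indeed, each of these subwords contains a marker, and one that begins with a marker consists of two blocks. Thus $B(X)$ is again of finite type.

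Coding and then shifting by a uniform element of $\{0,\ldots,\ell-1\}$ gives a bijection $\nu\mapsto B\nu$ from $\mathcal M(X)$ to $\mathcal M(B(X))$. It satisfies $(B\nu)[B(w)]=\nu[w]/\ell$.

## 3. POLYNOMIAL CRITERIA

**Definition 6:** *A polynomial criterion over $\Sigma$ is a function on nonempty words of the form*
$$F(a_1\cdots a_n)=\xi A_{a_1}\cdots A_{a_n}\zeta.$$
*Here $\xi$ and $\zeta$ are integer vectors, and the entries of the square matrices $A_a$ are integer polynomials in $\lambda$ without constant term. Whenever the series converges absolutely, we put*
$$J^F_\lambda(\nu)=\sum_wF(w)\,\nu[w].$$

Block-diagonal matrices show that sums and differences of polynomial criteria are polynomial criteria. We may also rename or identify letters, and add letters with $A_a=0$.

*Example 7:* Take an MDP with any finite number of decision rules. Suppose that the reward vectors $r_a$ are integer and that the transition matrices $P_a$ have rational entries with common denominator $K$. Let it restart in state $1$ with probability $1-K\lambda>0$ at every epoch. Its performance is a positive multiple of $J^F_\lambda$, where
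$$A_a=\lambda\begin{pmatrix}KP_a&r_a\\0&0\end{pmatrix}$$
and $\xi,\zeta$ are the first and last unit vectors.

### 3.1. A Criterion With an Irrational Optimal Density

Let $\theta=(3-\sqrt5)/2$. The two-sided regular sequences of density $\theta$ form a Sturmian shift. It contains no periodic sequence and carries exactly one invariant probability measure $\nu_\theta$ (see [19, Chs. 5 and 6]).

Let $\varphi$ be the substitution $0\mapsto01$, $1\mapsto0$. For $k=0,1,2$, each word $\varphi^k(a)$ contains at most one $1$. Suppose that $n\ge2$ and that both $\varphi^k(a_1)$ and $\varphi^k(a_n)$ contain a $1$. We then put $G_k(a_1\cdots a_n)=\lambda^{D+1}$, where $D$ is the distance between these two ones in $\varphi^k(a_1\cdots a_n)$. In all other cases $G_k=0$.

Each $G_k$ is a polynomial criterion. It is the upper right entry of a product of the matrices
$$A_a=\begin{pmatrix}0&\lambda^{j+1}&0\\0&\lambda^{i+j+1}&\lambda^{i+1}\\0&0&0\end{pmatrix}\ \text{ if }\varphi^k(a)=0^i10^j,\qquad A_a=\operatorname{diag}(0,\lambda,0)\ \text{ if }\varphi^k(a)=0 .$$
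Define
$$G=G_2-G_1-G_0 .$$

The functional $J^{G_0}_\lambda$ is the familiar convex repulsion between ones. For a given density it is minimized by regular sequences [7,11]. To single out an irrational density one normally has to add a finely tuned reward for each $1$. In $G$ the three tuning terms cancel. The identity behind this is a version of Mahler's functional equation for the Hecke–Mahler series [15], and we prove it directly.

**Proposition 8:** *For every $\lambda\in(0,1)$ and every $\nu\in\mathcal M(\{0,1\}^{\mathbb Z})$,*
$$-\frac{2\lambda^2}{1-\lambda}\le J^G_\lambda(\nu)\le0 .$$
*Moreover, $J_\lambda^G(\nu)=0$ if and only if $\nu=\nu_\theta$.*

**Proof:** Since $0\le G_k(w)\le\lambda^{|w|}$ and $G_k$ vanishes on single letters, the series converges uniformly in $\nu$, and the lower bound follows.

Let $S_n$ be the number of ones in a window of length $n$. For $i,j\ge0$ with $i+j\ge1$, put
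$$U^+_{ij}(\nu)=\mathbb E_\nu(S_{i+j}-i)^+,\qquad U^-_{ij}(\nu)=\mathbb E_\nu(i-S_{i+j})^+ .$$
Let $\Delta_{ij}=U^+_{ij}$ if $i>\theta(i+j)$, and $\Delta_{ij}=U^-_{ij}$ otherwise. We claim that
$$J^G_\lambda(\nu)=-(1-\lambda)^2\sum_{i,j}\big(\lambda^{i+j}+\lambda^{i+2j}-\lambda^{2i+3j}\big)\Delta_{ij}(\nu). \tag{3}$$
Every coefficient in the sum is positive. Also, all $\Delta_{ij}(\nu)$ vanish if and only if $|S_n-n\theta|<1$ almost surely for every $n$. Thus (3) implies the proposition.

Both sides of (3) are continuous in $\nu$, and periodic measures are dense. It therefore suffices to treat the measure $\nu_w$ of a periodic sequence with period cycle $w$. We write $U^\pm_{ij}(w)$ and $\Delta_{ij}(w)$ for totals over one period, that is, for $|w|$ times the values at $\nu_w$. Let $|w|_b$ count the symbols $b$ in $w$, and put
$$E(w)=\sum_{t=1}^{|w|}\sum_{D\ge1}\lambda^{D+1}w_tw_{t+D},$$
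with indices taken cyclically. Then
$$|w|\,J^G_\lambda(\nu_w)=E(\varphi^2w)-E(\varphi w)-E(w). \tag{4}$$

*Step 1.* With $m_n=\lfloor n\theta\rfloor$ we have
$$\sum_{i+j=n}\Delta_{ij}(\nu)=\tfrac12\,\mathbb E_\nu(S_n-m_n)(S_n-m_n-1)=\mathbb E_\nu\Big[\tbinom{S_n}{2}-m_nS_n+\tbinom{m_n+1}{2}\Big].$$
A pair of ones at distance $D$ lies in $(n-D)^+$ windows of length $n$, and $(1-\lambda)^2\sum_n\lambda^n(n-D)^+=\lambda^{D+1}$. Hence
$$(1-\lambda)^2\sum_{i,j}\lambda^{i+j}\Delta_{ij}(w)=E(w)+c_0|w|_0+c_1|w|_1, \tag{5}$$
where $c_0$ and $c_1$ do not depend on $w$. Because $\varphi^2(a)=\varphi(a)a$ for both letters, the terms with $c_0$ and $c_1$ cancel when (5) is substituted in (4).

*Step 2.* We show that
$$\Delta_{j,\,i+j}(\varphi w)=\Delta_{ij}(w),\qquad\text{and}\qquad \Delta_{i'j'}(\varphi w)=0\ \text{ if } i'>j'. \tag{6}$$
If $i'>j'$, then $\Delta_{i'j'}=U^+_{i'j'}$. This vanishes because $\varphi w$ has no two adjacent ones.

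For the first identity, number the zeros of the substituted sequence so that zero $t$ is the first symbol of $\varphi(w_t)$. In a window of length $i+2j$, the quantity $(j-S_{i+2j})^+$ counts the indices $t$ for which the zeros $t,\ldots,t+i+j$ all lie in the window.

Fix $t$, and let $S$ be the number of ones in $w_t\cdots w_{t+i+j-1}$. Between zero $t$ and zero $t+i+j$ there are $i+j-S$ ones. The stretch from the first of these zeros to the last thus has length $2(i+j)+1-S$, and it lies in $(S-i)^+$ windows of length $i+2j$. Summing over $t$ gives
$$U^-_{j,\,i+j}(\varphi w)=U^+_{ij}(w).$$

Next, $U^+_{ij}(w)-U^-_{ij}(w)=j|w|_1-i|w|_0$. The corresponding difference for $\varphi w$ and the pair $(j,i+j)$ is $i|w|_0-j|w|_1$. Therefore also $U^+_{j,\,i+j}(\varphi w)=U^-_{ij}(w)$.

Finally, $(1-2\theta)(1-\theta)=\theta^2$ shows that $j>\theta(i+2j)$ if and only if $i<\theta(i+j)$. This proves (6).

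By (6), replacing $w$ by $\varphi w$ on the left of (5) changes the weight of $\Delta_{ij}(w)$ from $\lambda^{i+j}$ to $\lambda^{i+2j}$. A second replacement changes it to $\lambda^{2i+3j}$. Together with (4), this gives (3). ■

## 4. THE SKELETON ASSOCIATED WITH A CRITERION

Fix a shift of finite type $X\subseteq\Sigma^{\mathbb Z}$ and a polynomial criterion $F$. All steps of the following construction are effective.

The idea is as follows. The process walks at random through a graph that represents $F$, and each step is a guess of the next letter of the policy. The only record of a wrong guess is that the process runs one epoch late. A delay of one epoch is invisible in almost all state–action frequencies. All guesses use one coin, so the algebraic relations between their probabilities hold for every kernel.

### 4.1. A Graph With Binary Labels

Let $\Sigma=\{1,\ldots,|\Sigma|\}$, and use the code
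$$b(a)=11\,0^{a+1}\,1\,0^{|\Sigma|-a+2}$$
of length $m=|\Sigma|+6$, with marker $11$. Its groups of ones are separated by at least two zeros, so a window of length three meets at most one group. Therefore
$$(b\nu)[w]\ \text{ does not depend on }\nu\text{ if }|w|\le3. \tag{7}$$
Let $\mathcal F'$ be a finite list of forbidden words for $b(X)$.

Replace $A_a$ by
$$\begin{pmatrix}0&\xi A_a&\xi A_a\zeta\\0&A_a&A_a\zeta\\0&0&0\end{pmatrix},$$
so that $F(w)$ is the upper right entry of the product. We form a directed multigraph as follows.

1. Take two vertices $(i,+)$ and $(i,-)$ for each row $i$. A term $c\lambda^k$ in entry $(i,j)$ of the matrix for $a$ gives $|c|$ edges with label $a$ and exponent $k$ from $(i,\pm)$ to $(j,\pm\operatorname{sign}c)$. The start vertex $q_0$ is the vertex $(1,+)$. The two vertices of the last row get $\operatorname{sg}=\pm1$ according to their sign. All other vertices, including those added below, get $\operatorname{sg}=0$.
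2. Replace each edge with label $a$ and exponent $k$ by a path of $m$ edges, each with exponent $k$, whose labels spell $b(a)$.
3. For each $w\in\mathcal F'$, add a new path from $q_0$ with exponents $1$ whose labels spell $w$. Call its last vertex an *alarm vertex*.

For a path $\gamma$ from $q_0$, let $a(\gamma)$ be its binary label, $k(\gamma)$ the sum of its exponents, and $\operatorname{sg}(\gamma)$ the value of $\operatorname{sg}$ at its last vertex. Let $h$ be the largest out-degree. If $0<\kappa<1/h$, then for all $\nu\in\mathcal M(X)$,
$$\sum_\gamma\operatorname{sg}(\gamma)\,\kappa^{k(\gamma)}\,(b\nu)[a(\gamma)]=\frac1m\,J^F_{\kappa^m}(\nu), \tag{8}$$
and both series converge absolutely.

### 4.2. Nodes and Blocks

Give the edges $e$ that leave a vertex distinct numbers $i(e)\in\{0,\ldots,h-1\}$. Associate with $e$ the string of coin tosses
$$c(e)=\big(H^{i(e)}\,T\,H^{h-i(e)}\big)^{k(e)} .$$
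The strings of two edges that leave the same vertex differ within their first $h$ tosses.

The *nodes* are a symbol $\bot$ and the pairs $(q,c)$, where $q$ is a vertex and $c$ is empty or a proper prefix of $c(e)$ for an edge $e$ leaving $q$. We call $(q,\emptyset)$ the *root* of $q$. Deleting the last toss of $c(e)$ gives the *test node* of $e$. This node lies on the string of no other edge.

For $o\in\{H,T\}$, the *$o$-successor* of $(q,c)$ is:

- the node $(q,co)$, if this is a node;
- the root of $q'$, if $co=c(e)$ for an edge $e$ from $q$ to $q'$;
- the node $\bot$, otherwise.

We call the successor *internal* in the first case. Both successors of $\bot$ are $\bot$. List the nodes as $z_1,\ldots,z_n$, so that each node precedes its internal successors.

For $a\in\{0,1\}$, the block $W_a$ consists of the word $11110$ followed by one *segment* of length $2n+12$ for each node. The segment of $z_j$ is as follows.

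| Positions | Symbols |
|---|---|
| $0,1$ | $10$ if $z_j$ is the root of a vertex with $\operatorname{sg}=1$; $01$ if it is the root of a vertex with $\operatorname{sg}=-1$; otherwise $00$ |
| $2,3$ | $10$ if $z_j$ is the root of an alarm vertex; otherwise $00$ |
| $4,5$ | $10$ if $z_j=\bot$ or $z_j$ is the test node of an edge whose label is not $a$; otherwise $00$ |
| $6,7,8$ | $111$ if $z_j=\bot$; otherwise $000$ |
| $8+2j,\ 9+2j$ | $11$ |
| all others | $0$ |

The blocks have length $L=5+n(2n+12)$. Counting positions from $0$, the segment of $z_j$ begins at $t_j=5+(j-1)(2n+12)$. We write $t_\bot$ for the beginning of the segment of $\bot$.

Segments end with $0$ and contain no four consecutive ones. Hence $W$ is a code with marker $1111$. The composition $B=W\circ b$ is a code of length $\ell=mL$, and we put $Y=B(X)$.

### 4.3. States and Transitions

An *arc of length $k$* is a deterministic passage that takes $k$ epochs and runs through $k-1$ new states with a single action. Transitions have length $1$ unless stated otherwise.

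*Idle state and failure state.* The idle state $s_0$ has one action, with two successors: $s_0$ itself and the top of the tree described next. The failure state $s_F$ has one action and leads to $s_0$.

*Tree.* There is a state for each binary word $w$ of length at most $2L$, and the empty word is the top. If $|w|<2L$, action $a$ leads from $w$ to $wa$. A word of length $2L$ has one action, which leads:

- to $s_F$, if the word occurs in no concatenation of $W_0$ and $W_1$;
- to the state $s_R$ below, if the word is of the form $W_aW_{a'}$, by an arc of length $t_j$, where $z_j$ is the root of $q_0$ (we call this an *entry*);
- to $s_0$, otherwise.

*Four reading states.* Their transitions are as follows, with arc lengths in parentheses.

| State | Action $0$ | Action $1$ |
|---|---|---|
| $s_R$ | $s_A$ (2) | $s_A$ (2), by the same arc |
| $s_A$ | $s_D$ (2) | $s_F$ (1) |
| $s_D$ | $s_O$ (2) | $s_O$ (3) |
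| $s_O$ | $s_C$ (3) | $s_0$ (1) |

*Coin.* The state $s_C$ has one action and the four successors $(o,1)$, for $o\in\{H,T,O,I\}$. We denote their probabilities by $p_o$.

*Address states.* These are the states $(o,j)$ with $1\le j\le n$. Action $0$ leads to $(o,j+1)$ by an arc of length $2$, or to $s_0$ if $j=n$. Put $\tau_j=t_j+8+2j$. The effect of action $1$ depends on $o$.

- If $o\in\{H,T\}$ and $z_i$ is the $o$-successor of $z_j$, it leads to $s_R$. The arc has length $t_i-\tau_j$ if the successor is internal, and $L+t_i-\tau_j$ otherwise.
- If $o=O$, it leads to $s_R$ by an arc of length $L+t_\bot-\tau_j$.
- If $o=I$, it leads to $s_1$ by an arc of length $L+t_\bot+6-\tau_j$.

*Inspection states.* In $s_1$ and $s_2$, action $0$ leads to $s_0$. Action $1$ leads from $s_1$ to $s_2$, and from $s_2$ to $s_R$ by an arc of length $L-7$.

This completes the skeleton. For a kernel $p$, put
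$$\kappa=p_H^{\,h}\,p_T,\qquad \lambda=\kappa^m. \tag{9}$$
The toss string $c(e)$ has probability $\kappa^{k(e)}$. The $h$ strings $H^iTH^{h-i}$ are disjoint events, so $\kappa<1/h$ and (8) applies. Moreover, $\lambda<1/4$ and $\varepsilon\le1/2$.

The outcomes $O$ and $I$ serve only to make the model ergodic under all policies, including those that ignore the code.

**Lemma 9:** *Let $N=2|S|$. From any state and under any $N$ symbols, the process is in $s_0$ after $N$ epochs with probability at least $\varepsilon^N$. In particular, (1) holds with $\eta=\varepsilon^N$.*

**Proof:** Every cycle of transitions passes through $s_0$ or $s_C$. Hence one of these states is reached within $|S|$ epochs.

From $s_C$, compare the outcomes $O$ and $I$. Their address states read the same symbols. Therefore either both outcomes lead to $s_0$, or both take action $1$ at the same index $j$. In the latter case, let $t$ be the epoch at which outcome $O$ reaches $s_R$. Outcome $I$ then reaches $s_1$ at epoch $t+6$.

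If one of the symbols at epochs $t+6$ and $t+7$ is $0$, outcome $I$ leads to $s_0$. If both are $1$, outcome $O$ either passes through $s_F$, or reaches $s_O$ at one of these two epochs. Either way it leads to $s_0$.

Thus $s_0$ can always be reached within $N$ epochs, and the process can stay there. ■

## 5. STATE–ACTION FREQUENCIES

Suppose that the symbols form blocks $W_a$. We call $a$ the *letter* of the block $W_a$. A *visit to $z_j$ with lag $\delta\in\{0,1\}$* means that the process is in $s_R$ at position $t_j+\delta$ of a block. The visit is *early* if $\delta=0$ and *late* if $\delta=1$. An entry leads to an early visit to the root of $q_0$.

**Lemma 10:** *Consider a visit to $z_j$ in a block with letter $a$.*

1. *Action $1$ is taken in $s_R$ if and only if $z_j$ is the root of a vertex $q$, and either $\operatorname{sg}(q)=1$ and the visit is early, or $\operatorname{sg}(q)=-1$ and the visit is late.*
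2. *The process moves from $s_A$ to $s_F$ if and only if the visit is early and $z_j$ is the root of an alarm vertex.*

*If it does not move to $s_F$, then the following hold as well.*

3. *Action $1$ is taken in $s_D$ if and only if the visit is early and $z_j$ is either $\bot$ or the test node of an edge whose label is not $a$. In this case the lag becomes $1$. Otherwise it is unchanged.*
4. *If $z_j=\bot$, the process returns to $s_0$ at position $t_\bot+8$. Otherwise the coin is tossed, and the next visit has the new lag. After outcome $H$ or $T$, this visit is to the corresponding successor, in the same block if the successor is internal and in the next block if not. After outcome $O$ it is to $\bot$ in the next block, and after outcome $I$ it is to $\bot$ one block later. The actions taken between $s_D$ and the next visit or return depend only on $z_j$ and the outcome.*

**Proof:** With lag $\delta$, the states $s_R$, $s_A$, and $s_D$ read positions $\delta$, $2+\delta$, and $4+\delta$ of the segment. This gives parts 1–3.

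With the new lag $\delta'$, the state $s_O$ reads position $6+\delta'$, and $(o,i)$ reads position $8+2i+\delta'$. For both values of $\delta'$, the first of these symbols is $1$ exactly when $z_j=\bot$, and the second is $1$ exactly when $i=j$. The inspection states read positions $6+\delta'$ and $7+\delta'$ of the segment of $\bot$, and both symbols are $1$. The arc lengths now give part 4. ■

The next proposition is the central step.

**Proposition 11:** *For each kernel there are a constant $\beta>0$ and constants $y^0_{s,a}$ such that, for all $\nu\in\mathcal M(X)$,*
$$y_{s_R,1}(B\nu)=y^0_{s_R,1}+\frac\beta\ell\, J^F_\lambda(\nu),\qquad y_{s_R,0}(B\nu)=y^0_{s_R,0}-\frac\beta\ell\, J^F_\lambda(\nu),$$
*and $y_{s,a}(B\nu)=y^0_{s,a}$ for all other pairs. The frequency of $s_F$ is zero.*

**Proof:** Fix $\omega\in Y$, and start the process in $s_0$ in the remote past. The tree never leads to $s_F$. It leads to an entry exactly when its top was reached at the beginning of a block.

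After an entry, by Lemma 10, the process follows a path from $q_0$, one edge per block, until it is sent to $\bot$. Its visit to the root at the end of a path $\gamma$ is early exactly when $a(\gamma)$ equals the letters of the blocks traversed. These letters form a word of $b(X)$, so no early visit to an alarm vertex occurs. Hence $s_F$ is never visited.

Now disregard the lag and the word stored in the tree, and retain only the depth in the tree. The law of the remaining record of idle periods, tree passages, visited nodes, and coin outcomes does not depend on the letters. Note here that the return from $\bot$ takes place at a fixed position, whatever the lag. Letting the starting epoch tend to $-\infty$, we obtain three facts:

- the probability of being in $s_0$, or at the top of the tree, depends only on the position within the block;
- the probability of an entry is the same in every block, say $\beta$, and $\beta>0$ by Lemma 9;
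- the probability of visiting a given node and obtaining a given outcome is the same in every block.

These probabilities do not depend on $\omega\in Y$. We now go through all states.

*The tree.* The process is in the tree state $w$ precisely when it was at the top $|w|$ epochs earlier and the symbols since then spell $w$. Including the current action, this event involves at most $2L$ consecutive symbols, and hence at most three letters. For each position in the block, its average probability is constant by (7).

*The states $s_A$, $s_O$, $s_C$, and the address and inspection states.* By Lemma 10, the actions there are determined by the node and the outcome. Their frequencies are therefore constant.

*The state $s_D$.* Its total frequency is constant. Between an entry and the next return to $s_0$, the lag changes from $0$ to $1$ exactly once, at the latest at $\bot$. Hence action $1$ has frequency $\beta/L$, and the frequency of action $0$ is constant too.

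*The states inside arcs.* Such a state has the same frequency as the pair that feeds its arc. The one exception is the arc from $s_R$, which is fed by both actions and has the constant total frequency of $s_R$.

*The state $s_R$.* In a given block, the root of $q$ is visited early with probability
$$\beta\sum_\gamma\kappa^{k(\gamma)}.$$
The sum runs over the paths from $q_0$ to $q$ whose labels equal the letters of the immediately preceding blocks. The probability of a late visit is a constant minus this quantity. Average over $b\nu$ and use part 1 of Lemma 10. The frequency of $(s_R,1)$ is then a constant plus $\beta/L$ times the left side of (8). Since $\ell=mL$, this is the stated formula, and the formula for $(s_R,0)$ follows. ■

It remains to show that leaving $Y$ causes failures. Let $\mathcal F$ consist of:

- the words of length $2L$ that occur in no concatenation of $W_0$ and $W_1$;
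- the words $W(aa'wa'')$ with $w\in\mathcal F'$ and $a,a',a''\in\{0,1\}$.

This is a list of forbidden words for $Y$. Let $R$ be their maximal length, define $v$ as in Lemma 5, and write $y_F$ for the frequency of $s_F$.

**Lemma 12:** *Put $C_1=N+1+(h+1)R$. Then every invariant $\mu$ satisfies*
$$y_F(\mu)\ge\varepsilon^{C_1}\,v(\mu)/|\mathcal F| .$$

**Proof:** Suppose that a word of $\mathcal F$ begins at epoch $t$. By Lemma 9, the process is at the top of the tree at epoch $t$ with probability at least $\varepsilon^{N+1}$, whatever the earlier symbols.

If the word is of the first kind, the tree leads to $s_F$. If it is $W(aa'wa'')$, the tree leads to an entry. The process then follows the added path with label $w$ with probability $\kappa^{|w|}\ge\varepsilon^{(h+1)R}$. In that case it visits the alarm vertex early in the block $W_{a''}$, and moves to $s_F$.

In both cases the time from $t$ to this failure depends only on the word. By stationarity, $y_F(\mu)$ is at least $\varepsilon^{C_1}$ times the probability of the word. Now average over $\mathcal F$. ■

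## 6. OPTIMAL MIXING FOR ALL KERNELS ON A SKELETON

Let $\|r\|$ be the maximum of $|r(s,a)|$ over the pairs with $s\ne s_F$. Given an integer $C$, we say that *failure is costly* if
$$r(s_F)<-\varepsilon(p)^{-C}\,\|r\|. \tag{10}$$
The parameters $(p,r)$ that satisfy (10) and $r(s_R,1)>r(s_R,0)$ form an open set, in which every kernel occurs. The same is true with the last inequality reversed.

**Theorem 13:** *From a shift of finite type $X$ and a polynomial criterion $F$ one can compute a skeleton with two distinguished states $s_F$ and $s_R$, a code $B$, and an integer $C$ with the following properties.*

*For every kernel $p$, the ergodicity condition (1) holds. Moreover, there is a number $\lambda=\lambda(p)\in(0,1/4)$, at which $J^F_\lambda$ converges absolutely, such that for all rewards satisfying (10):*

1. *If $r(s_R,1)>r(s_R,0)$, a policy is optimal if and only if each of its limit measures is of the form $B\nu$, where $\nu$ maximizes $J^F_\lambda$ over $\mathcal M(X)$.*
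2. *If $r(s_R,1)<r(s_R,0)$, the same holds with "minimizes" in place of "maximizes."*

**Proof:** Take the skeleton and code of Section 4, and $\lambda$ from (9). Ergodicity is Lemma 9. Choose an integer
$$C\ge N+C_1+\log_2\big(2^{R+3}N|\mathcal F|\big).$$
Apply Lemma 5 to the rewards obtained from $r$ by replacing $r(s_F)$ with $0$. This replacement does not change $g$ on $\mathcal M(Y)$, by Proposition 11. With Lemma 12 we obtain
$$g(\mu)\le g_Y+\Big(2^{R+3}N\varepsilon^{-N}\|r\|+\frac{\varepsilon^{C_1}}{|\mathcal F|}\,r(s_F)\Big)\,v(\mu).$$
The bracket is negative, by (10) and $\varepsilon\le1/2$. Hence every maximizer of $g$ has $v(\mu)=0$. It thus belongs to $\mathcal M(Y)$ and equals $B\nu$ for some $\nu\in\mathcal M(X)$.

For these measures, Proposition 11 gives
$$g(B\nu)=\text{constant}+\frac\beta\ell\,\big(r(s_R,1)-r(s_R,0)\big)\,J^F_\lambda(\nu).$$
The theorem now follows from Lemma 3. ■

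The kernel affects the optimal policies only through $\lambda$. Thus any statement about the maximizers of a polynomial criterion that holds for all $\lambda\in(0,1/4)$ at which the series converges holds, after coding, on an open set of MDP parameters. We give two applications.

**Theorem 14:** *There is a skeleton, together with an integer $C$ and two codes $B^+$ and $B^-$ on $\{0,1\}$, with the following properties. Condition (1) holds for every kernel. For every kernel and all rewards that satisfy (10) and $r(s_R,1)\ne r(s_R,0)$, let $\pm$ be the sign of $r(s_R,1)-r(s_R,0)$. Then:*

1. *The image under $B^\pm$ of any regular sequence of density $\theta=(3-\sqrt5)/2$ is an optimal policy.*
2. *Every optimal policy has $B^\pm\nu_\theta$ as its only limit measure. In particular, it uses the block $B^\pm(1)$ with irrational frequency.*
3. *No periodic, eventually periodic, Bernoulli, or other finite-memory policy is optimal.*

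**Proof:** Let $X=\{0,1\}^{\mathbb Z}\cup\{0',1'\}^{\mathbb Z}$. On unprimed words, let $F$ be $G$ plus the criterion that equals $2\lambda$ on single letters and $0$ on longer words. On primed words, let $F$ be the negative of this, and on mixed words let $F=0$.

By Proposition 8 and $\lambda<1/4$, the values of $J^F_\lambda$ on unprimed measures lie in $(0,2\lambda]$, and only $\nu_\theta$ attains $2\lambda$. On primed measures they lie in $[-2\lambda,0)$, and only the primed copy of $\nu_\theta$ attains $-2\lambda$.

Every element of $\mathcal M(X)$ is a mixture of an unprimed and a primed measure. Hence these two measures are the unique maximizer and the unique minimizer. Apply Theorem 13, and put $B^+(a)=B(a)$ and $B^-(a)=B(a')$.

A regular sequence of density $\theta$ has $\nu_\theta$ as its only limit measure, which gives part 1. The block $B^\pm(1)$ has frequency $\theta/\ell$, which completes part 2. The support of $B^\pm\nu_\theta$ contains no periodic sequence, so part 3 follows from Lemma 3. ■

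For the second application we use the usual encoding of Post's correspondence problem by matrix products (see [17]). An instance consists of two morphisms $\alpha,\alpha':\Gamma^*\to\{1,2\}^*$. It is undecidable whether there is a *solution*, that is, a nonempty word $w$ with $\alpha(w)=\alpha'(w)$ [18].

**Theorem 15:** *From an instance of Post's correspondence problem one can compute a skeleton, an integer $C$, and a periodic policy $\pi$ with the following properties. Condition (1) holds for every kernel. For every kernel and all rewards that satisfy (10) and $r(s_R,1)>r(s_R,0)$:*

1. *If the instance has no solution, then $\pi$ is optimal.*
2. *If the instance has a solution, then no finite-memory policy is optimal.*

*Consequently, no algorithm decides whether a given periodic policy is optimal, or whether some periodic policy is optimal. This remains true if the algorithm may choose the parameters anywhere in this open set.*

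**Proof:** Let $k(w)$ and $k'(w)$ be the integers with ternary expansions $\alpha(w)$ and $\alpha'(w)$. Appending a letter to $w$ acts on the vector $(1,k,k',k^2,kk',k'^2)$ by an integer matrix. Hence
$$\Pi(w)=1-\big(k(w)-k'(w)\big)^2$$
is given by a product of integer matrices between two integer vectors. For nonempty $w$, it is positive exactly when $w$ is a solution.

Add a letter $\#$. Put $F'(\#w\#)=\lambda^{|w|+2}\,\Pi(w)$ for nonempty $w\in\Gamma^*$, and $F'=0$ on all other words. This is a polynomial criterion: three additional coordinates record the start, the opening $\#$, and the closing $\#$.

Let $\Sigma_1=\{0,1\}\times(\Gamma\cup\{\#\})$, and let $\circ$ be one more letter. Let $X$ consist of $\Sigma_1^{\mathbb Z}$ and the constant sequence of letters $\circ$. On words over $\Sigma_1$, let $F$ be $G$ of the first coordinate plus $F'$ of the second coordinate. On words containing $\circ$, let $F=0$.

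For $\nu\in\mathcal M(\Sigma_1^{\mathbb Z})$ with marginals $\nu_1$ and $\nu_2$, we have
$$J^F_\lambda(\nu)=J^G_\lambda(\nu_1)+J^{F'}_\lambda(\nu_2),$$
whereas the constant sequence has value $0$. Apply Theorem 13, and let $\pi$ have period cycle $B(\circ)$.

If there is no solution, both terms are nonpositive for every $\nu$. Hence $\pi$ is optimal.

Suppose that $w$ is a solution. The product of $\nu_\theta$ and the periodic measure with cycle $\#w$ has positive value. Hence a maximizer gives no mass to the constant sequence. Its first marginal is $\nu_\theta$, since otherwise $\nu_\theta\times\nu_2$ would be strictly better by Proposition 8. Its support therefore contains no periodic sequence, and neither does the support of its image under $B$. By Lemma 3, no finite-memory policy is optimal. ■

## 7. CONCLUDING REMARKS

For the models of Theorem 14, a search over periodic policies approaches the optimal performance as the period grows, but never attains it. Perturbing the rewards and the positive transition probabilities does not help. By Theorem 15, one cannot in general recognize when this happens. There is no conflict with [6,8], because the functions $\psi$ that arise from one skeleton form a finite-dimensional family. Proposition 11 shows how such a family can remain inside the exceptional set of those theorems.

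Some condition on the rewards is necessary. If all actions of $d^1$ earn $1$ and all other actions earn $0$, then a constant policy is optimal.

The proof uses two further restrictions. First, transitions of probability zero remain impossible. Second, in a state with one action, both rules have the same reward and the same transition probabilities. We have not treated independent perturbations of all entries of the two transition matrices and the two reward vectors, which is the natural setting for open-loop control with a common action space. Whether almost every model in that setting has a periodic optimal policy is left open here.

Finally, we made no attempt to keep the state space small. It would be interesting to find the smallest skeleton with a stable aperiodic optimum, and to know whether a natural queueing model has this property.

## References

1. Altman, E., Gaujal, B., & Hordijk, A. (2003). *Discrete-event control of stochastic networks: Multimodularity and regularity*. Lecture Notes in Mathematics 1829. Berlin: Springer.
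2. Bak, P. & Bruinsma, R. (1982). One-dimensional Ising model and the complete devil's staircase. *Physical Review Letters* 49: 249–251.
3. Bochi, J. & Laskawiec, P. (2023). Spectrum maximizing products are not generically unique. arXiv:2301.12574.
4. Bousch, T. & Mairesse, J. (2002). Asymptotic height optimization for topical IFS, Tetris heaps, and the finiteness conjecture. *Journal of the American Mathematical Society* 15: 77–111.
5. Chatterjee, K., Lurie, D., Saona, R., & Ziliotto, B. (2024). Ergodic unobservable MDPs: Decidability of approximation. arXiv:2405.12583.
6. Contreras, G. (2016). Ground states are generically a periodic orbit. *Inventiones Mathematicae* 205: 383–412.
7. Hajek, B. (1985). Extremal splittings of point processes. *Mathematics of Operations Research* 10: 543–556.
8. Hao, Z., Koval, I., & Li, Z. (2026). Prevalence of the periodicity of maximizing measures. arXiv:2611.34744.
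9. Huang, W., Jenkinson, O., Xu, L., & Zhang, Y. (2026). Typical periodic optimization for dynamical systems: Symbolic dynamics. arXiv:2603.07224.
10. Huang, W., Jenkinson, O., Xu, L., & Zhang, Y. (2026). Beta-shifts without typical periodic optimization. arXiv:2610.03619.
11. Hubbard, J. (1978). Generalized Wigner lattices in one dimension and some applications to tetracyanoquinodimethane (TCNQ) salts. *Physical Review B* 17: 494–505.
12. Hunt, B.R. & Ott, E. (1996). Optimal periodic orbits of chaotic systems. *Physical Review Letters* 76: 2254–2257.
13. Jiang, Y., Li, Z., & Sun, Y. (2026). Typical periodic optimization and freezing phase transition: Dini potentials and beyond. arXiv:2610.31327.
14. Madani, O., Hanks, S., & Condon, A. (2003). On the undecidability of probabilistic planning and related stochastic optimization problems. *Artificial Intelligence* 147: 5–34.
15. Mahler, K. (1929). Arithmetische Eigenschaften der Lösungen einer Klasse von Funktionalgleichungen. *Mathematische Annalen* 101: 342–366.
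16. Morris, I.D. & Sidorov, N. (2013). On a devil's staircase associated to the joint spectral radii of a family of pairs of matrices. *Journal of the European Mathematical Society* 15: 1747–1782.
17. Paz, A. (1971). *Introduction to probabilistic automata*. New York: Academic Press.
18. Post, E.L. (1946). A variant of a recursively unsolvable problem. *Bulletin of the American Mathematical Society* 52: 264–268.
19. Pytheas Fogg, N. (2002). *Substitutions in dynamics, arithmetics and combinatorics*. Lecture Notes in Mathematics 1794. Berlin: Springer.
20. van der Laan, D. (2011). Optimal mixing of Markov decision rules for MDP control. *Probability in the Engineering and Informational Sciences* 25: 307–342.
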